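# Kernel Sliced Inverse Regression: Rigidity of the Linear Design Condition

Claude

*Autonomous unpublished manuscript*

Kernel sliced inverse regression (KSIR) rests on a linear design condition in the feature space. We ask which summaries satisfy it when the predictors are Gaussian and the kernel is polynomial of degree $m$. If the summary is generated by polynomials of degree at most $g$ and $m\ge 2g-2$, the condition forces it to be equivalent to a partition into equidistant submanifolds. This threshold is sharp for every $g\ge3$, and it gives a complete classification for the quadratic kernel. For every $m$, we also determine the single indices that satisfy the condition asymptotically in high dimensions. There are exactly two types, one normal and one chi-square.

## 1. Introduction

Sufficient dimension reduction replaces a predictor $X\in\mathbb R^p$ by a summary $S(X)$ with few coordinates such that
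$$Y\perp\!\!\!\perp X\mid S(X).\tag{1}$$
Sliced inverse regression [1] looks for a linear summary and requires $\mathbb E[X\mid S]$ to be affine in $S$. For elliptical predictors this holds for every linear summary [2]. For a wide class of other predictors it holds approximately, for most directions, when $p$ is large [3, 4].

KSIR [5, 6] takes the coordinates of $S$ from a reproducing kernel Hilbert space $\mathcal H$. Their span is the effective dimension reduction (e.d.r.) space. Wu, Liang, and Mukherjee [7] proved consistency of regularized KSIR under the linear design condition
$$\mathbb E[f(X)\mid S]\ \text{ is affine in } S\quad\text{for every } f\in\mathcal H.\tag{2}$$
They note that (2) is hard to check and support it by the theorem of Hall and Li [3]. Later theory [8, 9] avoids (2) by taking $\mathcal H$ dense in $L^2$, which excludes polynomial kernels. To our knowledge, the summaries satisfying (2) have not been determined for these kernels, even for Gaussian predictors, the setting of [7, Section 4.2].

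In this paper, we study both the exact and the approximate condition in that setting. Under a sharp degree bound, the exact condition is equivalent to a geometric one, and it then implies that conditioning on $S$ preserves polynomials of every degree. For a single index, we give a necessary and sufficient condition for (2) to hold asymptotically. It shows that high dimension does not help an index correlated with polynomials of degree at most $m/2$.

## 2. Polynomial Kernels and Admissible e.d.r. Spaces

We work in the following setting.

**Assumption 1.** $X\sim N(0,I_p)$, and $k(x,z)=(1+x^Tz)^m$ with $m\ge2$.

Then $\mathcal H$ is the space $\mathcal P_m$ of polynomials of degree at most $m$. This space is affinely invariant, so any nondegenerate Gaussian law reduces to the standard one.

Let $\mathcal C_k$ be the $k$th Wiener chaos, spanned by the products $\prod_i\mathrm{He}_{a_i}(x_i)$ of Hermite polynomials with $\sum_i a_i=k$. Let $J_k$ be the orthogonal projection onto it in $L^2$. The operator $L=\Delta-x\cdot\nabla$ equals $-k$ on $\mathcal C_k$.

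For a symmetric matrix $A$, put $q_A=x^TAx-\operatorname{tr}A$. Gaussian integration by parts gives, for $u\in\mathcal C_k$,
$$\mathbb E[u^2q_A]=2\,\mathbb E[\nabla u^TA\nabla u],\qquad J_{k-2}(q_Au)=\operatorname{tr}(A\nabla^2u),\tag{3}$$
and also
$$J_2(q_Aq_B)=2q_{AB+BA},\qquad J_1(q_A\,b^Tx)=2(Ab)^Tx.\tag{4}$$

Let $S=(S_1,\dots,S_d)$, $d\ge1$, consist of centered, linearly independent elements of $\mathcal P_m$. Write
$$V=\operatorname{span}(1,S_1,\dots,S_d),\qquad \Pi=\mathbb E[\,\cdot\mid S].$$
All $\sigma$-fields are taken modulo null sets.

**Definition 2.** $V$ is *admissible* if $\Pi\mathcal P_m\subset V$, that is, if (2) holds.

An admissible $V$ consists of all $\sigma(S)$-measurable elements of $\mathcal P_m$.

Admissibility is exactly what KSIR needs. With $\Sigma=\operatorname{cov}\phi(X)$ and $\Gamma=\operatorname{cov}\mathbb E[\phi(X)\mid Y]$ for the feature map $\phi$, the KSIR operator $T=\Sigma^{-1}\Gamma$ acts on centered polynomials by
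$$\operatorname{cov}(Tf,h)=\operatorname{cov}\big(\mathbb E[f\mid Y],\mathbb E[h\mid Y]\big).$$
Its range lies in $V$ if and only if $\mathbb E[f\mid Y]=0$ for all $f\in\mathcal P_m$ orthogonal to $V$. Admissibility gives this for every response satisfying (1). The responses $Y=\mathbf 1_B(S)$ give the converse.

The next theorem, proved in Appendix A, gives the basic structure of admissible spaces.

**Theorem 3.** *If $V$ is admissible, the following hold.*

(i) *$J_kw\in V$ for every $k\le m$ and every $\sigma(S)$-measurable $w\in L^2$. In particular, $V=\bigoplus_k(V\cap\mathcal C_k)$.*

(ii) *There is a subspace $E\ne\{0\}$ of $\mathbb R^p$, with orthogonal projection $P$, such that $|Px|^2\in V$ and every element of $V$ is a function of $Px$.*

(iii) *$d\ge\lfloor m/2\rfloor$, with equality only if $V=\operatorname{span}\{|Px|^{2j}:0\le j\le m/2\}$.*

## 3. Classification of e.d.r. Spaces

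### 3.1. Equidistant Partitions

An *equidistant partition* of a subspace $E$ is a partition into closed, mutually equidistant, smooth embedded submanifolds, possibly disconnected, one of which is $\{0\}$. Such partitions are also called infinitesimal manifold submetries. The orbits of a compact orthogonal group are an example, but many examples come from no group.

A *Laplacian algebra* on $E$ is a unital algebra of polynomials on $E$ that contains $|x|^2$ and is stable under $\Delta$. Mendes and Radeschi [11, Theorem A; 12, Theorem A] proved that taking the polynomials constant on the pieces is a bijection from equidistant partitions to Laplacian algebras. The algebra is spanned by homogeneous polynomials, and its common level sets are the pieces. We regard its elements as functions of $Px$ on $\mathbb R^p$.

**Theorem 4.**

(i) *If $\mathcal A$ is a Laplacian algebra, then $\mathbb E[\,\cdot\mid\sigma(\mathcal A)]$ maps $\mathcal P_k$ onto $\mathcal A\cap\mathcal P_k$ for every $k$. Hence $\mathcal A\cap\mathcal P_m$ is admissible.*

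(ii) *Conversely, let $V$ be admissible, and suppose that $\sigma(S)$ is generated by $V\cap\mathcal P_g$, where*
$$m\ge2g-2.\tag{5}$$
*Then there is a Laplacian algebra $\mathcal A$ with $V=\mathcal A\cap\mathcal P_m$ and $\sigma(S)=\sigma(\mathcal A)$. In particular, $\Pi\mathcal P_k\subset\mathcal P_k$ for all $k$.*

The proof is in Appendix B. Part (i) is essentially the averaging theorem of [11, 13]. The new statement is (ii), which recovers the geometry from finitely many conditional means. For $m=2$, condition (5) always holds with $g=2$, and the classification is explicit.

**Corollary 5.** *For $m=2$, the admissible spaces are exactly the spaces, other than the constants, of the form*
$$V=\{\text{polynomials of degree at most 2 on }U\}\oplus\{x^TAx:A\in\mathcal J_0\}.\tag{6}$$
*Here $U$ is a subspace of $\mathbb R^p$, and $\mathcal J_0$ is a Jordan algebra on $U^\perp$, that is, a linear space of symmetric matrices closed under squaring.*

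*Proof.* For admissible $V$, put $U=\{b:b^Tx\in V\}$ and $\mathcal J=\{A:q_A\in V\}$. By Theorem 3(i) and (4), $\mathcal J$ is closed under squaring and its elements preserve $U$. Every quadratic polynomial on $U$ is $\sigma(S)$-measurable and so lies in $V$. This gives (6).

Conversely, the space (6) is stable under $\Delta$ and under $(u,v)\mapsto\nabla u\cdot\nabla v$. It contains $|Px|^2$, where $P$ projects onto the sum of $U$ and the ranges of the elements of $\mathcal J_0$; see Appendix A. So it generates a Laplacian algebra, whose part of degree at most 2 is $V$. Theorem 4(i) applies. ∎

By the classification of Jordan algebras, such a summary consists of linear coordinates, real, complex, or quaternionic Gram matrices, and the quadratic forms of Clifford systems [14, Section 3]. The purely quadratic part of Corollary 5 has classical antecedents in Seely's completeness theorem [15] and in the Jordan structure of positive projections [16].

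### 3.2. Sharpness

The following theorem, proved in Appendix C, shows that (5) cannot be weakened. It also shows that Laplacian algebras account for all admissible spaces only when $m=2$.

**Theorem 6.**

(i) *Let $g\ge3$, $m=2g-3$, and $p=6$. There is an admissible $V$ such that $V\cap\mathcal P_g$ generates $\sigma(S)$, but $\Pi f$ is not a polynomial for some $f\in\mathcal P_{2g-2}$. Thus $\sigma(S)$ is not generated by a Laplacian algebra.*

(ii) *Let $m\ge3$ and $p=32$. There is an admissible $V$ that is not of the form $\mathcal A\cap\mathcal P_m$ for any Laplacian algebra $\mathcal A$.*

### 3.3. The Condition in High Dimensions

For a single index $S\in\mathcal P_m$ with mean 0 and variance 1, define the *defect*
$$\delta(S)=\sup\big\{\|\mathbb E[f\mid S]\|_2:\ f\in\mathcal P_m,\ \|f\|_2\le1,\ \mathbb Ef=\mathbb E[fS]=0\big\}.\tag{7}$$
It vanishes exactly when (2) holds. For every response satisfying (1), the second eigenvalue of $T$ is at most $\delta(S)^2$, with equality for $Y=S$.

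Call an $L^2$-bounded sequence of polynomials $Z_n$ *normal with orders in $I$* if $J_kZ_n=0$ for $k\notin I$ and the fourth cumulant of each $J_kZ_n$ tends to 0. Such sequences have Gaussian limit laws [17, 18].

**Theorem 7.** *Fix $m\ge2$. Let $S_n$ be polynomials of degree at most $m$, with mean 0 and variance 1, in arbitrary dimensions $p_n$. Then $\delta(S_n)\to0$ if and only if every subsequence has a further subsequence along which one of the following holds.*

(i) *$\|S_n-Z_n\|_2\to0$, where $Z_n$ is normal with orders in $(m/2,m]$.*

(ii) *For a fixed integer $r\ge1$ and a fixed sign,*
$$\Big\|S_n\mp\frac1{\sqrt{2r}}\sum_{j=1}^r(Z_{n,j}^2-1)\Big\|_2\to0,$$
*where the $Z_{n,j}$ are normal with orders in $(m/4,m/2]$ and their covariance matrix tends to $I_r$.*

**Corollary 8.** *For each $\varepsilon>0$ there is $c=c(m,\varepsilon)>0$, independent of $p$, such that $\delta(S)\ge c$ whenever the projection of $S$ onto $\mathcal P_{\lfloor m/2\rfloor}$ has norm at least $\varepsilon$.*

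Both results are proved in Appendix D. The proof uses the known decomposition of Gaussian polynomials into asymptotically normal pieces [19–21], which we reprove in the form needed.

**Remark 9.** The conclusion of Hall and Li is recovered when $S$ is uniform on the $L^2$ unit sphere of centered polynomials. As $p\to\infty$, the top chaos carries almost all of its norm. A symmetrized Gaussian $m$-tensor has norm of order $p^{m/2}$, while its matrix flattenings have operator norm $O_P(p^{(m-1)/2})$. By the criterion in Appendix D.1, case (i) holds in probability, so $\delta(S)\to0$ in probability.

## 4. Application to Regression Models

### 4.1. A Quadratic Model

The experiment in [7, Section 4.2] has $m=2$, Gaussian predictors, and $Y=S+\varepsilon$, with $S=X_1+X_2^2$ and independent Gaussian noise. Write $X_2=\sigma\xi$ and $X_1=a\xi+b\eta$, where $\xi,\eta$ are independent standard normal and $b\ne0$.

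By Corollary 5, the smallest admissible space containing $S$ has $d=3$ if $a=0$ and $d=5$ otherwise. So (2) fails for this single index.

The bound $\operatorname{rank}\Gamma\le d$, derived from (2) in [7, Theorem 3], fails too. For centered $f$, we have $\mathbb E[f\mid Y]=0$ exactly when $\mathbb E[fe^{sS}]=0$ for all imaginary $s$. Put $v=(1-2\sigma^2s)^{-1}$. For $f=\eta,\ \eta^2-1,\ \xi,\ \xi\eta,\ \xi^2-1$, the ratio $\mathbb E[fe^{sS}]/\mathbb Ee^{sS}$ equals, respectively,
$$bs,\qquad b^2s^2,\qquad asv,\qquad abs^2v,\qquad v-1+a^2s^2v^2.$$
The other nonconstant Hermite products give zero. Since $v-1=2\sigma^2sv$, the rank of $\Gamma$ is 3 if $a=0$ and 4 otherwise. This does not prevent the leading variate from being a good predictor.

### 4.2. Generic and Additive Indices

Suppose that $J_1S_1=b^Tx$ and $J_2S_1=q_A$, and that $b,Ab,A^2b,\dots$ span $\mathbb R^p$. This holds for generic $S_1$. By (4) and Theorem 3(i), any admissible space containing $S_1$ contains all linear functions. It is therefore all of $\mathcal P_m$.

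Next take $S=(k!\,p)^{-1/2}\sum_i\mathrm{He}_k(X_i)$ with $1\le k\le m$. By Theorem 7 and Corollary 8, $\delta(S)\to0$ as $p\to\infty$ exactly when $m<2k$. The index $(3p)^{-1/2}\sum_i(X_i+X_i^2-1)$ is also asymptotically normal and spread over all coordinates, but its defect stays away from zero for every $m\ge2$.

## 5. Discussion

With Gaussian predictors, the linear design condition is automatic for linear features but restrictive for polynomial ones. High dimension restores it for a uniformly random index, but not for an index with a nonvanishing linear part.

Some cases remain open. We have not classified the admissible spaces that need generators of degree above $m/2+1$; by Theorem 6(ii), they include new objects. Theorem 7 treats one index only, and its compactness proof gives no explicit constant in Corollary 8. The arguments also rely on the Gaussian law.

## Appendices

## A. Proof of Theorem 3

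We use hypercontractivity [10, Chapter 5]: a Gaussian polynomial $f$ of degree at most $k$ satisfies
$$\|f\|_q\le(q-1)^{k/2}\|f\|_2,\qquad q\ge2.\tag{A.1}$$
The growth of these norms detects the degree [10, Chapter 6], and conditioning cannot increase them. We state the consequence in a form that also serves Appendix D.

**Lemma A.1.** *Let $H=H_0\oplus\dots\oplus H_m$, where $H_k$ is a closed subspace of the $k$th chaos of a Gaussian Hilbert space. If a conditional expectation $\Pi$ preserves $H$, it preserves each $H_k$.*

*Proof.* Let $f\in H_k$, and suppose that $u=\Pi f\ne0$ has top component of order $l$. The variables $\mathrm{He}_l(\xi)$, with $\xi$ a unit vector of the Gaussian space, are total in the $l$th chaos. So for some such $\xi$, the polynomial
$$Q(t)=\mathbb E\big[ue^{t\xi-t^2/2}\big]=\sum_j\frac{t^j}{j!}\,\mathbb E[u\,\mathrm{He}_j(\xi)]$$
has degree exactly $l$. For $t\ge1$, Hölder's inequality with $q=1+t^2$ gives
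$$|Q(t)|\le\sqrt e\,\|u\|_q\le\sqrt e\,\|f\|_q\le\sqrt e\,t^k\|f\|_2.$$
Hence $l\le k$. For $h\in H_j$ with $j<k$, the same conclusion applied to $h$ gives $\mathbb E[h\,\Pi f]=\mathbb E[f\,\Pi h]=0$. ∎

Now let $V$ be admissible and $k\le m$. If $f\in\mathcal C_k$ is orthogonal to $V\cap\mathcal C_k$, the lemma gives $\Pi f\in V\cap\mathcal C_k$. Thus $\|\Pi f\|_2^2=\mathbb E[f\,\Pi f]=0$, and $f$ is orthogonal to every $\sigma(S)$-measurable $w$. This proves (i).

By (i) and (4), $\mathcal J=\{A:q_A\in V\}$ is closed under $(A,B)\mapsto AB+BA$. Let $A_1,A_2,\dots$ be a basis of it, and let $P$ project onto the sum $E$ of their ranges. Then $P$ is a polynomial without constant term in $\sum_iA_i^2$, so $P\in\mathcal J$.

For $A\in\mathcal J$ we have $\mathbb E[q_{I-P}q_A]=2\operatorname{tr}((I-P)A)=0$. Hence $\Pi q_{I-P}=0$. For $u\in V\cap\mathcal C_k$, (3) now gives
$$0=\mathbb E[u^2q_{I-P}]=2\,\mathbb E|(I-P)\nabla u|^2.$$
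So $u$ is a function of $Px$, and $P\ne0$ because $d\ge1$. This proves (ii).

The powers $|Px|^{2j}$ with $2j\le m$ are $\sigma(S)$-measurable and so lie in $V$. This proves (iii). ∎

## B. Proof of Theorem 4

### B.1. Sufficiency

Since $\mathcal A$ is spanned by homogeneous polynomials, it is stable under $x\cdot\nabla$, hence under $L$ and each $J_k$. Therefore any $f\in\mathcal P_k$ orthogonal to $\mathcal A\cap\mathcal P_k$ is orthogonal to all of $\mathcal A$. It suffices to show that $\mathbb E[f\mid\sigma(\mathcal A)]=0$ for such $f$.

Put $\rho=|PX|$ and $\theta=PX/\rho$, and let $a\in\mathcal A$ be homogeneous. The signed measure $B\mapsto\mathbb E[fa\mathbf 1_B(\rho^2)]$ has an exponential moment, and all its moments vanish. So it is zero, which gives $\mathbb E[fa(\theta)\mid\rho]=0$.

Thus $f$ is orthogonal to $a(\theta)\psi(\rho)$ for every bounded Borel $\psi$. These bounded functions form a multiplicative class generating $\sigma(\mathcal A)$. The monotone class theorem proves (i).

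### B.2. Necessity

Let $\mathcal A$ be the algebra of all $\sigma(S)$-measurable polynomials. Then $V=\mathcal A\cap\mathcal P_m$ and $\sigma(\mathcal A)=\sigma(S)$. By Theorem 3, $\mathcal A$ contains $|Px|^2$ and consists of functions of $Px$. It remains to prove $\Delta\mathcal A\subset\mathcal A$.

Choose a basis $u=(u_1,\dots,u_N)$ of $V\cap\mathcal P_g$ with each $u_i$ in a single chaos. If $u_i\in\mathcal C_a$ and $u_j\in\mathcal C_b$, the components of $u_iu_j$ have orders $a+b,\ a+b-2,\dots$. All but the first have order at most $2g-2\le m$, so they lie in $V$ by Theorem 3(i). By subtraction, the first lies in $\mathcal A$. Hence
$$2\nabla u_i\cdot\nabla u_j=L(u_iu_j)+(a+b)u_iu_j\in\mathcal A.\tag{B.1}$$

Let $v$ be a maximal algebraically independent subfamily of $u$, and let $f\in\mathcal A$. Each $u_i$ is algebraic over $\mathbb R(v)$, so the conditional law of $u$ given $v$ has finite support almost surely. The same is true of $f$, which is a measurable function of $u$.

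If $(v,f)$ were algebraically independent, its Jacobian would have full rank almost everywhere. It would then have a joint density, a contradiction. Thus $Q(v,f)=0$ for some nonzero polynomial $Q$.

Choose $Q$ of least degree in its last variable. Then the partial derivative $Q_f(v,f)$ is a nonzero polynomial in $x$, so it is nonzero almost surely. Differentiation gives
$$Q_f\nabla f=-\sum_iQ_{v_i}\nabla v_i.$$
By (B.1), $\nabla f\cdot\nabla v_i$ and $|\nabla f|^2$ are $\sigma(S)$-measurable. With $y=(v,f)$, the chain rule for $L$ reads
$$0=Q_f\,Lf+\sum_iQ_{v_i}Lv_i+\sum_{i,j}Q_{y_iy_j}\nabla y_i\cdot\nabla y_j.$$
Both sums are $\sigma(S)$-measurable, so $Lf\in\mathcal A$.

It follows that $\mathcal A$ is stable under every $J_k$. For $f\in\mathcal A\cap\mathcal C_k$, (3) gives $\Delta f=J_{k-2}(q_Pf)\in\mathcal A$. This proves (ii). ∎

## C. Proof of Theorem 6

### C.1. Preliminaries

Identify $\mathbb R^{2n}$ with $\mathbb C^n$, with coordinates $\zeta_j$. For $\alpha\in\mathbb Z^n$, let $\zeta^\alpha$ be the monomial in which a negative exponent denotes a power of $\bar\zeta_j$. Its degree is $\|\alpha\|_1$. Every monomial in $\zeta,\bar\zeta$ is some $\zeta^\alpha$ times a product of squared moduli.

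Let $\alpha_1,\dots,\alpha_N$ be linearly independent, with integer span $\Lambda$. Orthogonality of the characters of the torus gives two facts.

- The phases of the $\zeta^{\alpha_j}$ are independent, uniform, and independent of the moduli.
- Conditioning on the moduli and the $\zeta^{\alpha_j}$ fixes $\zeta^\alpha$ if $\alpha\in\Lambda$ and annihilates it otherwise.

### C.2. Proof of (i)

On $\mathbb C^3$ with coordinates $(w,z_1,z_2)$, put $U_j=wz_j^{g-1}$, with exponent vectors $\alpha_1,\alpha_2$. Every vector of $\Lambda$ other than $0,\pm\alpha_1,\pm\alpha_2$ has norm at least $2g-2>m$.

So conditioning $f\in\mathcal P_m$ on the moduli and $U_1,U_2$ gives an element of $\mathcal P_m$ that is a combination of $1,\operatorname{Re}U_j,\operatorname{Im}U_j$, with coefficients polynomial in the squared moduli. Conditioning further on the moduli and $\operatorname{Re}U_1,\operatorname{Re}U_2$ removes the imaginary parts. The remaining combinations form an admissible space $V$, whose $\sigma$-field is generated in degree at most $g$. However,
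$$\Pi\operatorname{Re}\big(z_1^{g-1}\bar z_2^{\,g-1}\big)=\Pi\,\frac{\operatorname{Re}(U_1\bar U_2)}{|w|^2}=\frac{\operatorname{Re}U_1\operatorname{Re}U_2}{|w|^2}.$$
This function has no continuous extension to $(0,1,1)$, so it is not a polynomial. ∎

### C.3. Proof of (ii)

We build two blocks whose statistics have the same law but different geometry, and then symmetrize.

Let $k=m-2\ge1$. Each block, labeled $+$ or $-$, has its own complex coordinates $w_1,\dots,w_4,z_1,\dots,z_4$. Put $c_j=z_j^k$ and
$$U_j^\pm=c_jw_j\bar w_{j+1}\quad(j=1,2,3),\qquad U_4^+=c_4w_4\bar w_1,\qquad U_4^-=c_4w_4w_1.$$

*Admissibility.* Within one block, the exponent vectors $\alpha_j$ of the $U_j$ satisfy
$$\Big\|\sum_ja_j\alpha_j\Big\|_1\ge k\sum_j|a_j|+\sum_{j\bmod4}\big||a_j|-|a_{j-1}|\big|.$$
Suppose that $\sum_j|a_j|\ge2$. The right side is at least $2k+2$ if some $a_j$ is zero, and at least $4k$ otherwise. Both exceed $m$. A lattice vector involving both blocks has norm at least $2m$.

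Let $R^\pm$ list the eight squared moduli and the four $U_j^\pm$ of a block. By C.1, conditioning on $(R^+,R^-)$ maps $\mathcal P_m$ onto a space $\widetilde V$. This space is spanned by the real and imaginary parts of the $U_j^\pm$ and by the products of squared moduli of degree at most $m$.

Also by C.1, $R^+$ and $R^-$ are independent and identically distributed. Let $V$ consist of the elements of $\widetilde V$ symmetric in $R^+,R^-$. By exchangeability, conditioning an element of $\widetilde V$ on $\sigma(V)$ gives its symmetrization. Hence $V$ is admissible.

*An identity forced by a Laplacian algebra.* Suppose that $V=\mathcal A\cap\mathcal P_m$. Let $w,z\in\mathbb R^{16}$ now collect the coordinates of both blocks. Then $\mathcal A$ contains $|w|^2$, $|z|^2$, and
$$\sum_{j,\pm}\operatorname{Re}U_j^\pm=w^TM(z)w,\qquad M=M^+\oplus M^-,$$
where $M$ is symmetric.

The commutator $[\Delta,|w|^2]$ is $4w\cdot\nabla_w$ plus a constant, and $[\Delta,w\cdot\nabla_w]=2\Delta_w$. So $\mathcal A$ is stable under $\Delta_w$, under $\Delta_z$, and under $(f,h)\mapsto\nabla_wf\cdot\nabla_wh$. Iterating the last operation gives $w^TM^8w\in\mathcal A$.

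On polynomials homogeneous of degree $8k$ in $z$, the operator $\Delta_z^{4k}$ is a positive multiple of the Gaussian mean. Therefore $w^T(\mathbb EM^8)w\in\mathcal A\cap\mathcal P_2\subset V$. Quadratic forms in $V$ are symmetric in the two blocks, so
$$\mathbb E\operatorname{tr}(M^+)^8=\mathbb E\operatorname{tr}(M^-)^8.\tag{C.1}$$

*Failure of the identity.* In the coordinates $(w_j,\bar w_j)$, the matrix $2M^\pm$ is a Hermitian weighted adjacency matrix on the vertices $1,\dots,4,\bar1,\dots,\bar4$. Its edges are as follows.

- In both blocks, for $j\le3$, the step $j\to j+1$ has weight $c_j$ and $\bar j\to\overline{j+1}$ has weight $\bar c_j$.
- In block $+$, the steps $4\to1$ and $\bar4\to\bar1$ have weights $c_4$ and $\bar c_4$. This gives two 4-cycles.
- In block $-$, the steps $4\to\bar1$ and $\bar4\to1$ have weights $c_4$ and $\bar c_4$. This gives one 8-cycle.

Expand the traces over closed walks of length eight. Walks with winding number zero contribute the same mean in both blocks. In block $+$, every other walk carries a nonzero power of the phase of $c_1c_2c_3c_4$, so it has mean zero. In block $-$, there are sixteen other walks, each of weight $\prod_j|c_j|^2$. Thus
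$$\mathbb E\operatorname{tr}(2M^-)^8-\mathbb E\operatorname{tr}(2M^+)^8=16\,\mathbb E\prod_j|c_j|^2>0,$$
contradicting (C.1). ∎

## D. Proof of Theorem 7 and Corollary 8

### D.1. Preliminaries

We use the following published results.

*Fourth moment theorem* [17, 18]. Let $f_n\in\mathcal C_k$ have convergent variances and symmetric coefficient tensors $F_n$. For $0<i<k$, let $B_{n,i}$ be $F_n$ viewed as a $p_n^i\times p_n^{k-i}$ matrix. The following are equivalent: $f_n$ has a Gaussian limit; its fourth cumulant tends to 0; and $\|B_{n,i}B_{n,i}^T\|_{\rm HS}\to0$ for all $i$. Finitely many such sequences, of any orders and with convergent covariances, have a jointly Gaussian limit.

Since $\|B\|_{\rm op}^2\le\|BB^T\|_{\rm HS}\le\|B\|_{\rm op}\|B\|_{\rm HS}$, the third condition is equivalent to $\|B_{n,i}\|_{\rm op}\to0$.

*Carbery–Wright inequality* [22]. A nonzero Gaussian polynomial $F$ of degree at most $k$ satisfies $\mathbb P(|F|\le t\,\mathbb E|F|)\le C_kt^{1/k}$, in any dimension.

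### D.2. The Limiting Feature Space

Fix a free ultrafilter $\omega$ on $\mathbb N$. Consider all sequences $f=(f_n)$ of polynomials on $\mathbb R^{p_n}$ with bounded degree and bounded $L^2$ norm. The joint laws of finitely many of them are tight, so they converge along $\omega$. By Kolmogorov's theorem, these consistent limits define random variables $[f]$ on one probability space.

The map $f\mapsto[f]$ preserves sums and products. By (A.1) and uniform integrability, for bounded continuous $h$,
$$\mathbb E\big[[f]\,h([u])\big]=\lim_\omega\mathbb E[f_nh(u_n)].\tag{D.1}$$

Let $W_k=\{[f]:f_n\in\mathcal C_k\}$. These spaces are mutually orthogonal. Each is complete, being isometric to an ultraproduct of Hilbert spaces. Put $H=W_0\oplus\dots\oplus W_m$.

For $1\le k\le m$, let $G_k$ consist of the elements of $W_k$ orthogonal to all products $ab$ with $a\in W_i$, $b\in W_{k-i}$, and $0<i<k$. Give the elements of $G_k$ *weight* $k$, and add weights in products.

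**Lemma D.1.** *An element $[f]\in W_k$ lies in $G_k$ if and only if the fourth cumulant of $f_n$ tends to 0 along $\omega$. The sum $G=\bigoplus_kG_k$ is a Gaussian Hilbert space. For $l\le m$, the space $W_0\oplus\dots\oplus W_l$ is the closed span of the monomials of weight at most $l$.*

*Proof.* If $a_n\in\mathcal C_i$ and $b_n\in\mathcal C_{k-i}$ have coefficient tensors $\alpha_n,\beta_n$, then $\mathbb E[f_na_nb_n]=k!\,\alpha_n^TB_{n,i}\beta_n$. Choosing leading singular vectors shows that $[f]\in G_k$ exactly when $\lim_\omega\|B_{n,i}\|_{\rm op}=0$ for all $i$. Finitely many limits along $\omega$ are attained along a common subsequence. The fourth moment theorem therefore gives the first two claims.

Monomials of weight at most $l$ clearly lie in $W_0\oplus\dots\oplus W_l$. For the reverse inclusion, use induction on $l$. The space $W_l$ is the closed span of $G_l$ and the projections onto $W_l$ of the products $ab$ above. Each projection differs from $ab$ by an element of $W_0\oplus\dots\oplus W_{l-1}$. By induction and (A.1), $a$ and $b$ are $L^4$ limits of polynomials of weights at most $i$ and $l-i$. So $ab$ is an $L^2$ limit of polynomials of weight at most $l$. ∎

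Choose orthonormal bases of the $G_k$, with elements $\xi_i$ of weights $\nu_i$. By the lemma, $H$ has the orthogonal basis
$$\prod_i\mathrm{He}_{a_i}(\xi_i),\qquad\sum_ia_i\nu_i\le m.\tag{D.2}$$
Hence Lemma A.1 applies to $H$, with the chaoses of $G$. Write $S=[(S_n)]$ and $\Pi=\mathbb E[\,\cdot\mid S]$.

### D.3. Passing the Condition to the Limit

**Lemma D.2.** *$\lim_\omega\delta(S_n)=0$ if and only if $\Pi H\subset\operatorname{span}(1,S)$.*

*Proof.* Suppose that $\lim_\omega\delta(S_n)=0$, and let $[f]\in H$ be orthogonal to $1$ and $S$. Subtracting terms that vanish along $\omega$, we may take $f_n$ orthogonal to $1$ and $S_n$. By (7) and (D.1), $[f]$ is orthogonal to $h(S)$ for every bounded continuous $h$. So $\Pi[f]=0$.

For the converse, we adapt the smoothing argument of Nourdin and Poly [23]. Let $f_n$ attain the supremum in (7), so that $\Pi[f]=0$. Let $h_n(S_n)$ be the sign of $\mathbb E[f_n\mid S_n]$, and put
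$$h_n^\tau(t)=\frac1\tau\int_0^\tau h_n(t+s)\,ds.$$
The difference $h_n-h_n^\tau$ has a Lipschitz primitive $\Psi_n$ with $|\Psi_n|\le\tau/2$ and $|\Psi_n'|\le2$.

Put $D_n=|\nabla S_n|^2+\varepsilon$. Since $S_n$ has a density, the chain rule holds almost everywhere for $\Psi_n(S_n)$. Integration by parts gives
$$\begin{aligned}\mathbb E[f_n\Psi_n'(S_n)]={}&\mathbb E\Big[f_n\Psi_n'(S_n)\frac\varepsilon{D_n}\Big]\\&-\mathbb E\Big[\Psi_n(S_n)\Big(\frac{f_nLS_n+\nabla f_n\cdot\nabla S_n}{D_n}-\frac{2f_n\nabla S_n^T\nabla^2S_n\nabla S_n}{D_n^2}\Big)\Big].\end{aligned}$$

Because $\mathbb E|\nabla S_n|^2\ge1$, the Carbery–Wright inequality bounds the first term by a quantity $\gamma_m(\varepsilon)$, independent of $n$, that tends to 0 with $\varepsilon$. The $L^2$ norms of $\nabla f_n$ and $\nabla S_n$ are at most $\sqrt m$. Those of $LS_n$ and $\|\nabla^2S_n\|_{\rm HS}$ are at most $m$. So the second term is at most $2m\tau/\varepsilon$ in absolute value.

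For fixed $\tau$, the $h_n^\tau$ are uniformly bounded and uniformly Lipschitz. They converge locally uniformly along $\omega$, and (D.1) gives $\lim_\omega\mathbb E[f_nh_n^\tau(S_n)]=0$. Therefore
$$\lim_\omega\|\mathbb E[f_n\mid S_n]\|_1\le\gamma_m(\varepsilon)+2m\tau/\varepsilon.$$
Letting $\tau\to0$ and then $\varepsilon\to0$ shows that this limit is 0. The $L^4$ norms are bounded by (A.1), so the $L^2$ norms also tend to 0. ∎

### D.4. Solving the Limiting Problem

**Lemma D.3.** *$\Pi H\subset\operatorname{span}(1,S)$ if and only if either $S\in\bigoplus_{k>m/2}G_k$, or*
$$S=\pm\frac1{\sqrt{2r}}\sum_{j=1}^r(\zeta_j^2-1)$$
*with $\zeta_1,\dots,\zeta_r$ orthonormal in $\bigoplus_{m/4<k\le m/2}G_k$.*

*Proof.* All chaoses in this proof are those of $G$. Call $\bigoplus_{k\le m/2}G_k$ the light space and its orthogonal complement in $G$ the heavy space.

Assume that $\Pi H\subset\operatorname{span}(1,S)$. By Lemma A.1, $S$ lies in a single chaos. Formula (3) extends by continuity and gives, for unit $\eta\in G$,
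$$\mathbb E[S^2(\eta^2-1)]=2\,\mathbb E(\partial_\eta S)^2.\tag{D.3}$$
If this vanishes for every light $\eta$, then $S$ involves only heavy variables. By (D.2), it is linear in them, which is the first alternative.

Otherwise $\Pi(\eta^2-1)\neq0$ for some light unit vector $\eta$. Since $\eta^2\in H$, we have $\Pi(\eta^2-1)=cS$ with $c\ne0$. By Lemma A.1, $S$ lies in the second chaos. Diagonalizing,
$$S=\sum_j\lambda_j(\zeta_j^2-1),$$
with orthonormal $\zeta_j\in G$ and nonzero, square summable $\lambda_j$. Since $1+cS=\Pi\eta^2\ge0$, the variable $S$ is bounded on one side. So all $\lambda_j$ have the same sign.

For a heavy unit vector $\xi$, (D.2) shows that $\xi^2-1$ is orthogonal to $H$. Hence $\sum_j\lambda_j\langle\zeta_j,\xi\rangle^2=0$, and every $\zeta_j$ is light. It follows that $\Pi(\zeta_j^2-1)=2\lambda_jS$. Multiplying by $S^2$ and using (D.3),
$$8\lambda_j^2=2\lambda_j\,\mathbb ES^3.$$
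So the $\lambda_j$ are all equal. They are therefore finite in number, say $r$, and equal to $\pm(2r)^{-1/2}$.

Finally, let $\xi\in G_k$ be a unit vector with $k\le m/4$. Then $\mathrm{He}_4(\xi)\in H$, and Lemma A.1 gives $\Pi\,\mathrm{He}_4(\xi)=0$. Thus
$$0=\mathbb E[S^2\mathrm{He}_4(\xi)]=\mathbb E\,\partial_\xi^4(S^2)=24\Big(\sum_j\lambda_j\langle\zeta_j,\xi\rangle^2\Big)^2.$$
So every $\zeta_j$ is orthogonal to $\xi$. This is the second alternative.

Conversely, in either alternative the orthogonal polynomials of $S$ form a basis of $L^2(\sigma(S))$. In the first, the $l$th is a Hermite polynomial and lies in the $l$th chaos of the heavy space. In the second, it is a Laguerre polynomial and lies in the $2l$th chaos of $\bigoplus_{k>m/4}G_k$. For $l\ge2$, both chaoses are orthogonal to $H$ by (D.2). Hence $\Pi H\subset\operatorname{span}(1,S)$. ∎

### D.5. Completion of the Proofs

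Suppose that $\delta(S_n)\to0$, and apply the construction to a given subsequence. By Lemma D.2, $S$ has one of the forms in Lemma D.3. Represent the $G_k$-components of $S$, or of the $\zeta_j$, by sequences in $\mathcal C_k$. The approximation error, fourth cumulants, and covariance errors in Theorem 7 are then finitely many real sequences with $\omega$-limit zero. They tend to zero along a common subsequence, which gives (i) or (ii).

Conversely, assume the subsequence condition, and suppose that $\delta(S_n)\ge c>0$ along some subsequence. Pass to a further subsequence on which (i) or (ii) holds. By Lemma D.1, its limit $S$ has one of the forms in Lemma D.3. Lemma D.2 gives $\lim_\omega\delta(S_n)=0$, a contradiction. This proves Theorem 7.

If Corollary 8 failed, there would be $S_n$ with $\delta(S_n)\to0$ whose projections onto $\mathcal P_{\lfloor m/2\rfloor}$ have norm at least $\varepsilon$. In both forms of Lemma D.3, $S$ involves only Hermite products of weight greater than $m/2$. By Lemma D.1, it is orthogonal to $W_0\oplus\dots\oplus W_{\lfloor m/2\rfloor}$, a contradiction. ∎
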